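\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Semi-supervised Varying Coefficient Linear Discriminant Analysis with Crossing Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
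In varying coefficient linear discriminant analysis, the class means move with an exposure variable and may pass through each other. We ask how many labels are needed when unlabeled data are plentiful. We construct a label-free quartic loss whose minimizer is, up to sign, a smooth positive multiple of the least-squares direction of \citet{BL}. No smoothness of the covariance is required. Local minimizers can be joined across crossings, so the labels have to decide only one sign. We then determine the minimax excess risk for $n$ unlabeled and $m$ labeled observations, in low and in sparse high dimension. For a $d$-smooth, $s$-sparse direction with a transversal crossing, $O(\log n)$ labels give the rate $s\{\log(ep/s)/n\}^{2d/(2d+7)}\log n$, and improving on it takes polynomially many labels. We also find how close the classes may stay before the sign is lost. In fixed dimension the critical separation has order $(\log n/n)^{d/(8d+1)}$. The value of labels is exponential above this level and only polynomial below it.
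\end{abstract}

\section{Introduction}
Linear discriminant analysis (LDA) needs labels, which often cost far more than covariates. Let $Y\in\{-1,1\}$ be a label with equal prior probabilities, and let $U\in[0,1]$ be an exposure variable, such as age, independent of $Y$. In the dynamic LDA model, the covariate $X\in\R^p$ satisfies
\begin{equation}\label{model}
X\mid Y,\,U=u\ \sim\ \mathcal N\big(\mu(u)+Y\delta^*(u)/2,\ \Sigma(u)\big).
\end{equation}
Bayes' rule is $\sign\{\beta^*(U)^\top(X-\mu(U))\}$, where $\beta^*=\Sigma^{-1}\delta^*$. Its risk at $u$ is $\Phi(-\Delta(u)/2)$, where $\Delta=(\beta^{*\top}\delta^*)^{1/2}$ is the separation of the classes.

\citet{JCL} estimated $\beta^*$ by kernel smoothing and linear programming. \citet{BL} regressed the label on the centered covariate with spline coefficients, and their theory requires no smoothness of $\Sigma$. In both papers every observation is labeled, and the risk bounds assume that $\Delta$ is bounded away from zero. However, the third simulation design of \citet{BL} has coefficients $\sin(4u)$. Its two classes meet at $u=\pi/4$ and exchange sides.

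Such a crossing matters most when labels are scarce. In a static model, unlabeled data identify the two components, and labels only choose between two ways of naming them. The error of this choice is exponentially small in the number of labels \citep{CC}; see \citet{LM} for a high-dimensional analysis and \citet{SNZ} for cluster assumptions. In model \eqref{model} there is one unknown sign for every $u$. Continuity ties these signs together while the classes stay apart, as in the gradual self-training of \citet{KML}. At a crossing one must tell whether the classes passed through each other or turned back, and this is where unlabeled data are least informative. \citet{HLW} proved identifiability for mixtures of regression curves that meet transversally, and \citet{CCSW} studied the recovery of spline-type signals from their magnitudes. We know of no rates for classification across a crossing.

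This paper asks how many labels the model of \citet{BL} needs, with or without crossings. The answer has three parts.
\begin{itemize}
\item Unlabeled data determine $\beta^*$ up to one global sign, unless the classes remain within an explicit distance $\tau_n$ over a whole window (Theorem \ref{thm:pilot}). For separated classes, $O(\log n)$ labels then match the rates that Bao and Liu state for fully labeled data (Corollary \ref{cor:sep}).
\item If the classes have contact of order $r$, the usual denominator $2d+1$ becomes $2d+6r+1$ for unlabeled data. We prove matching upper and lower bounds (Theorem \ref{thm:minimax}).
\item The order of $\tau_n$ cannot be improved, either for fixed $p$ or for $p\ge n$ (Theorem \ref{thm:threshold}).
\end{itemize}

The method builds on the known fact that, in a balanced mixture, Fisher's direction minimizes the kurtosis \citep{PP}. Quartic and least-squares clustering criteria were developed by \citet{WYD} and \citet{DDW}. Those criteria fix the scale of the projection, so their minimizers do not pass smoothly through a crossing. We add a scalar parameter that makes the minimizer vanish together with $\Delta$. The sign is then carried across the crossing by an elementary fact: a product of polynomials of bounded degree is small only if one factor is small.

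Section \ref{sec:method} describes the procedure, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the appendices.

\paragraph{Notations.}
We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $\langle x,y\rangle_A=x^\top Ay$ and $|x|_A^2=x^\top Ax$. For an interval $I$ of length $|I|$, put $\|f\|_I=\sup_{u\in I}|f(u)|$. The excess risk of a rule $\psi$ is
\[
\Ex(\psi)=\Prob\{\psi(X,U)\ne Y\}-\E\Phi(-\Delta(U)/2).
\]
The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on quantities declared fixed. Throughout, $n$ is sufficiently large.

\section{Varying coefficient LDA via a label-free loss}\label{sec:method}
We observe $n$ unlabeled pairs $(X_i,U_i)$ and, independently, $m$ labeled triples, where $1\le m\le n$. The direction $\beta^*$ has smoothness $d\ge1$ and at most $s$ nonzero coordinates, where $2\le s\le p$. The low-dimensional regime is the case $s=p$. Put $\nu=\lceil d\rceil-1$, $\Lambda=\log(ep/s)$, $k=s\Lambda$, and
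\begin{equation}\label{scales}
\varepsilon_n=\sqrt s\Big(\frac{\log(np)}n\Big)^{\frac d{2d+1}},\qquad
b_n=\Big(\frac{k+\log n}{ns^4}\Big)^{\frac1{8d+1}},\qquad
\tau_n=\sqrt s\,b_n^d .
\end{equation}
Note that $nb_n\tau_n^8=k+\log n$.

\subsection{Characterization of the discriminant direction function}
Fix $u$ and omit it from the notation. Let $V=\Sigma+\delta^*\delta^{*\top}/4$ be the covariance of $X$. The least-squares coefficient of $Y$ on $X-\mu$ is
\[
\theta^*=V^{-1}\delta^*/2=\frac{2\beta^*}{4+\Delta^2}.
\]
This is the direction of \citet{BL}, doubled because of our coding of $Y$. For $v\in\R^p$ and $t\ge0$, define
\begin{equation}\label{loss}
\ell(v,t;x)=(v^\top x)^4-6t(v^\top x)^2+3t^2+t^4,\qquad
\mathcal L(v,t)=\E[\ell(v,t;X-\mu)\mid U=u].
\end{equation}
To a candidate pair $(\beta,\delta)$ with $\gamma=\beta^\top\delta\ge0$ we associate
\begin{equation}\label{param}
\theta=\frac{2\beta}{4+\gamma},\quad
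\alpha=\frac{\gamma}{4+\gamma},\quad
g=\Big(1-\frac{2\alpha^2}3\Big)^{-1/4},\quad
v=g^3\theta,\quad t=g^2\alpha .
\end{equation}
A star marks the value at $(\beta^*,\delta^*)$.

\begin{proposition}\label{prop:loss}
For all $v\in\R^p$ and $t\ge0$,
\begin{equation}\label{sos}
\mathcal L(v,t)-\mathcal L(v^*,t^*)
=\frac{3}{g^{*4}}\big(|v|_V^2-g^{*4}t\big)^2
+2\big(|v|_V^4|\theta^*|_V^4-\langle v,\theta^*\rangle_V^4\big)
+(t^2-t^{*2})^2 .
\end{equation}
Hence the minimizers of $\mathcal L$ are exactly $(\pm v^*,t^*)$.
\end{proposition}

The map \eqref{param} is smooth at $\gamma=0$ and does not involve $\Sigma$. Therefore $v^*(\cdot)$ and $t^*(\cdot)$ remain smooth at a crossing, however irregular $\Sigma(\cdot)$ is.

\subsection{Data-driven discriminant procedure}\label{sec:proc}
The procedure uses $s$, and the H\"older ball $\mathcal W^d$ and constants of Section \ref{sec:theory}. Let $\mathcal F$ consist of the pairs $(\beta,\delta)$ of $\R^p$-valued functions that vanish outside a common set of $s$ coordinates, have all entries of $\beta$ and $\delta/2$ in $\mathcal W^d$, and satisfy
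\[
\lambda_0|\beta|^2\le\beta^\top\delta,\qquad |\delta|\le\min(M,\lambda_1|\beta|)\quad\text{on }[0,1].
\]
This set is compact and symmetric. It contains $(\beta^*,\delta^*)$ once $\delta^*$ is set to zero off the support of $\beta^*$, a change that does not affect \eqref{param}.

Split the unlabeled sample into three nearly equal parts. On the first, estimate $\mu$ by coordinatewise least squares, using polynomials of degree $\nu$ on $\lceil(n/\log(np))^{1/(2d+1)}\rceil$ equal bins. Put $\hX_i=X_i-\hmu(U_i)$. The \emph{local fit} $\hb_I$ on an interval $I$ is the first component of a solution of
\begin{equation}\label{fit}
\min_{(\beta,\delta)\in\mathcal F}\ \sum_{i:\,U_i\in I}\ell\big(v(U_i),t(U_i);\hX_i\big).
\end{equation}

\paragraph{Step 1: joining.}
Let $J=\lfloor1/b_n\rfloor$. On the second part, compute the local fits on $[(j-1)/J,(j+1)/J]$ for $1\le j<J$. From left to right, give each fit the sign that minimizes its supremum distance to the previous signed fit on their overlap. Let $\tb(u)$ be the signed fit of the first window containing $u$.

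\paragraph{Step 2: refining.}
Let $\mathcal D$ be the set of dyadic intervals with $n^{-1/2}\le|I|\le s^{-1/(2d)}$, and let $C_0$ be the constant in Theorem \ref{thm:pilot}. For each $u$, choose $I\in\mathcal D$ to minimize
\[
\sqrt s\,|I|^d+\|\tb\|_I^{-3}\sqrt{k/(n|I|)}
\quad\text{subject to}\quad u\in I,\quad \|\tb\|_I\ge3C_0\tau_n .
\]
Compute $\hb_I$ on the third part, give it the sign that minimizes $\|\pm\hb_I-\tb\|_I$, and let $\hb(u)$ be its value at $u$. If no interval qualifies, put $\hb(u)=\tb(u)$.

\paragraph{Step 3: naming the classes.}
On the labeled sample, compute $\widehat\sigma=\sign\sum_{i=1}^mY_i\tb(U_i)^\top\hX_i$. The discriminant rule is
\[
\widehat\psi(x,u)=\sign\{\widehat\sigma\,\hb(u)^\top(x-\hmu(u))\}.
\]

The next bound plays the role of Proposition 2.1 of \citet{BL}, without a lower bound on $\Delta$. The minimum is read as zero when $\Delta=0$.

\begin{proposition}\label{prop:risk}
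Suppose that the eigenvalues of $\Sigma(u)$ lie in $[\lambda_0,\lambda_1]$. For any $s$-sparse $w$, the excess risk at $u$ of the rule $\sign\{w^\top(x-\hmu)\}$ is at most
\[
C\min\{\Delta,\ |w-\beta^*|^2/\Delta\}+Cs|\hmu-\mu|_\infty^2 .
\]
\end{proposition}

\section{Theoretical results}\label{sec:theory}
Fix $d\ge1$ and positive constants $\lambda_0<\lambda_1$, $D_1\le1\le D_2$, $L$ and $M$. Let $\mathcal W^d$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\nu$ are bounded by $L$, the last one being $(d-\nu)$-H\"older with constant $L$.
\begin{enumerate}
\item[(C1)] $\Sigma(\cdot)$ is measurable, with eigenvalues in $[\lambda_0,\lambda_1]$.
\item[(C2)] $U$ has a density with values in $[D_1,D_2]$.
\item[(C3)] All entries of $\mu\pm\delta^*/2$ and of $\beta^*$ lie in $\mathcal W^d$.
\item[(C4)] $|\delta^*(u)|\le M$ for all $u$, and $\beta^*$ vanishes outside one set of $s$ coordinates. Moreover $k\le n^{c_0}$, where $c_0=(d-\nu)/(100d)$.
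\end{enumerate}
These are the conditions of \citet{BL}, apart from a stronger restriction on the growth of $k$. We have not optimized $c_0$. The dimension $p$ may still be exponential in a power of $n$.

\subsection{Recovery up to one sign}
\begin{theorem}\label{thm:pilot}
There is a constant $C_0$ with the following property. Assume (C1)--(C4) and
\begin{enumerate}
\item[\rm(C5)] $\|\Delta\|_I\ge K\tau_n$ for every interval $I\subset[0,1]$ of length $b_n$, where $K=4C_0\sqrt{\lambda_1}$.
\end{enumerate}
Then, with probability at least $1-2/n$,
\[
\min_{\sigma=\pm1}\|\tb-\sigma\beta^*\|_{[0,1]}\le C_0\tau_n .
\]
\end{theorem}

\begin{remark}
Condition (C5) allows $\Delta$ to vanish. For fixed $p$ and $d>1$, it admits transversal crossings whose speed is as small as a large multiple of $(\log n/n)^{(d-1)/(8d+1)}$.
\end{remark}

To state the risk bound, define the local accuracy and the Bhattacharyya coefficient by
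\[
\omega(u)=\min_{\substack{I\in\mathcal D:\ u\in I,\\ \|\Delta\|_I\ge K\tau_n}}
\Big\{\sqrt s\,|I|^d+\frac1{\|\Delta\|_I^3}\sqrt{\frac k{n|I|}}\Big\},
\qquad B=\E e^{-\Delta(U)^2/8}.
\]
Under (C5), an interval with length in $[b_n,2b_n)$ shows that $\omega(u)\lesssim\tau_n$.

\begin{theorem}\label{thm:upper}
Under (C1)--(C5),
\[
\E\,\Ex(\widehat\psi)\lesssim
\int_0^1\min\Big\{\Delta(u),\frac{\omega(u)^2}{\Delta(u)}\Big\}du
+\varepsilon_n^2+\big(Be^{C\tau_n^2}\big)^m .
\]
In particular, if $B$ is bounded away from one, then $\E\,\Ex(\widehat\psi)\lesssim\tau_n+e^{-cm}$.
\end{theorem}

\begin{corollary}\label{cor:sep}
Assume (C1)--(C4), and $\Delta\ge\kappa$ for a fixed $\kappa>0$. Then
\[
\E\,\Ex(\widehat\psi)\lesssim s\Big(\frac{\log(np)}n\Big)^{\frac{2d}{2d+1}}+B^m .
\]
\end{corollary}

\begin{remark}
With every observation labeled, \citet{BL} state the rates $p(\log n/n)^{2d/(2d+1)}$ and $s^{(2d+2)/(2d+1)}(\log p/n)^{2d/(2d+1)}$. They measure the excess risk in $L_2(du)$, whereas we use its mean. Corollary \ref{cor:sep} attains the first rate, and for $p\ge n$ improves the second by $s^{1/(2d+1)}$, with $C\log n$ labels. The constant $C$ does not depend on $s$ or $p$.
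\end{remark}

\subsection{Minimax rates for crossing classes}
Fix an integer $1\le r<d$ and $\kappa>0$. Let $\mathcal P_r$ be the set of models satisfying (C1)--(C4) and
\begin{equation}\label{contact}
\mathrm{Leb}\{u:\Delta(u)\le x\}\le(x/\kappa)^{1/r}\quad\text{for all }x>0 .
\end{equation}
This is a margin condition in the spirit of \citet{MT}. It allows zeros of $\Delta$ of order $r$ at unknown places. The design $\sin(4u)$ has $r=1$. Let $\bar B<1$ be the supremum of $B$ over $\mathcal P_r$, and put
\[
h=\min\Big\{\Big(\frac\Lambda m\Big)^{\frac1{2d+1}},\ \Big(\frac\Lambda n\Big)^{\frac1{2d+6r+1}}\Big\},\qquad
\Psi_r(x)=\begin{cases}x^2\log(1/x),&r=1,\\ x^{1+1/r},&r\ge2.\end{cases}
\]

\begin{theorem}\label{thm:minimax}
For every sufficiently small fixed $\kappa$ and all $1\le m\le n$,
\[
\Psi_r(\sqrt s\,h^d)+\bar B^me^{-C\sqrt m}\ \lesssim\
\inf_{\psi}\sup_{\mathcal P_r}\E\,\Ex(\psi)\ \lesssim\
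\Psi_r(\sqrt s\,h^d)+\bar B^m ,
\]
where the infimum is over all rules built from the two samples. If the second term in $h$ is the smaller, the upper bound is attained by $\widehat\psi$, which uses neither $r$ nor $\kappa$. Otherwise it is attained by local least squares on the labeled sample.
\end{theorem}

\begin{remark}
The risk passes through three phases as $m$ grows. Take $p$ fixed, $d=2$ and $r=1$. The risk first falls exponentially, until $m\sim\frac4{11}\log n/\log(1/\bar B)$. It then stays at $n^{-4/11}\log n$ until $m\asymp n^{5/11}$. After that it has order $m^{-4/5}\log m$. Without the crossing, $O(\log n)$ labels would already give $(\log n/n)^{4/5}$.
\end{remark}

\begin{remark}
In the least favorable models, an unlabeled observation carries information of order $\Delta^6$ about $\beta^*$. The same degeneracy causes the $n^{-1/8}$ rate in static normal mixtures with unknown variance \citep{CheChe,HN}. Near a zero of order $r$ it acts like a design density that vanishes to order $6r$; compare \citet{Ga}. The lower bounds use smooth covariance functions, so assuming that $\Sigma$ is smooth would not improve the rates.
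\end{remark}

\subsection{Sharpness of the separation threshold}
Let $\mathcal P(c)$ be the set of models satisfying (C1)--(C4), $B\le1-c$, and $\Delta(u)\ge c\tau_n$ for every $u$. The last condition is stronger than (C5), except for its constant.

\begin{theorem}\label{thm:threshold}
In each of the following cases, the conclusion holds for some $c>0$.
\begin{enumerate}
\item[\rm(a)] If $p\ge n$, every estimator $\check\beta$ based on the unlabeled sample satisfies
\[
\sup_{\mathcal P(c)}\E\min_{\sigma=\pm1}\|\check\beta-\sigma\beta^*\|_{L_2}\ge c .
\]
\item[\rm(b)] If $p$ is fixed and $m\le n^{\varsigma}$ for a fixed $\varsigma<(2d+1)/(8d+1)$, then
\[
\inf_\psi\sup_{\mathcal P(c)}\E\,\Ex(\psi)\ge c\,m^{-d/(2d+1)} .
\]
\end{enumerate}
\end{theorem}

Compare (b) with Theorem \ref{thm:upper} at $m=C\log n$. Changing the minimal separation by a constant factor moves the worst-case risk from $O(\tau_n)$ to at least a negative power of $\log n$.

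\section{Discussion}\label{sec:disc}
Under (C5), labels in dynamic LDA have to settle a single sign, as in the static model. A crossing does not prevent this, but it lowers the accuracy that unlabeled data can deliver.

The results are statistical. Problem \eqref{fit} is nonconvex and includes a search over supports, and we claim no efficient algorithm for it. \citet{DDW} give evidence of a computational barrier already for static clustering with unknown covariance. We have not proved that $\tau_n$ is sharp when $p$ diverges more slowly than $n$. Finally, equal priors are used essentially. With unequal priors the third cumulant carries the sign, and we expect different exponents.

\appendix
\section{Preliminaries}
We record the consequences of $k\le n^{c_0}$ that are used below. For an integer $0\le r<d$, put $h_r=(\Lambda/n)^{1/(2d+6r+1)}$. Then
\begin{equation}\label{range}
\varepsilon_n^2\le n^{-1/2},\qquad
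\varepsilon_n\le\tau_n,\qquad
b_n,\ h_r\ge n^{-1/3},\qquad
\max\big\{\sqrt s\,b_n^{d-r},\ \sqrt s\,h_r^{d-r},\ sh_r^d,\ \tau_nh_r^{-r}\big\}\le n^{-c}.
\end{equation}
These follow by comparing exponents, using $\log p\le k$ and
\[
\frac d{8d+1}-\frac r{2d+6r+1}=\frac{(d-r)(2d+1)}{(8d+1)(2d+6r+1)}\ge\frac{d-r}{36d}.
\]

\subsection{Background on polynomial approximation}
When working on an interval $I$, we rescale it to $[0,1]$. We then write $\|f\|$ for the supremum norm, and $\|f\|_\Lip$ for $\|f\|$ plus the Lipschitz constant. A vector-valued function $f$ is \emph{$\epsilon$-polynomial} if $\|f-P\|_\Lip\le\epsilon$ for some polynomial $P$ of degree at most $2\nu$. By Taylor's theorem, both components of a pair in $\mathcal F$ are $C\sqrt s|I|^d$-polynomial, with approximants of degree $\nu$.

\begin{lemma}\label{lem:poly}
Let $f$ be $\epsilon$-polynomial. With constants depending only on $\nu$:
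\begin{enumerate}
\item[\rm(i)] $\|f\|_\Lip\le C(\|f\|_{L_2}+\epsilon)$;
\item[\rm(ii)] if $\|f\|\ge C\epsilon$, then $|f|\ge c\|f\|$ outside a set of measure $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a scalar polynomial, (i) is the equivalence of norms and (ii) is the Remez inequality. For a vector polynomial $P$, apply (i) to every projection on a unit vector. Apply (ii) to the projection on the direction of $P(u_0)$, where $u_0$ maximizes $|P|$. The triangle inequality transfers both statements to $f$.
\end{proof}

\subsection{Concentration inequality}
Let $\mathcal A$ be the event $\sup_u|\hmu(u)-\mu(u)|_\infty\le C\varepsilon_n/\sqrt s$. It has probability at least $1-1/n$, by the usual argument for piecewise polynomial regression. Indeed, (C2) and Bernstein's inequality make the normalized Gram matrices of all bins well conditioned. Given the $U_i$, each fitted coefficient then has bias $O(\bar h^d)$ and a sub-Gaussian error with variance proxy $C/(n\bar h)$, where $\bar h$ is the bin width. A union bound over bins and coordinates completes the argument.

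\begin{lemma}\label{lem:noise}
Condition on $\hmu$ and assume $\mathcal A$. Take $N\le n$ further observations and an interval $I$ with $N|I|\ge n^{1/10}$. There is a random variable $\xi_I$ satisfying
\[
\E\xi_I^2\le\frac{Ck}{N|I|},\qquad
\Prob\Big\{\xi_I^2>\frac{C(k+\log n)}{N|I|}\Big\}\le n^{-2},
\]
with the following property. Let $F(x,u)=f(u)\prod_{l=1}^jw_l(u)^\top x$, where $j\in\{0,2,4\}$ and the $w_l$ vanish outside a common set of at most $2s$ coordinates. Simultaneously for all such $F$,
\[
\Big|\frac1{N|I|}\sum_{U_i\in I}F(\hX_i,U_i)-\frac1{|I|}\E[F(X-\mu(U),U);\,U\in I]\Big|
\le C\xi_I\|f\|_\Lip\prod_l\|w_l\|_\Lip .
\]
For labeled observations, the same holds for $F=y\,w_1(u)^\top x$.
\end{lemma}
\begin{proof}
Define the tensor-valued process
\[
T_j(z)=\frac1{N|I|}\sum_{U_i\in I,\,U_i\le z}\hX_i^{\otimes j}
-\frac1{|I|}\E[(X-\mu(U))^{\otimes j};\,U\in I,\ U\le z].
\]
Let $\xi_I$ be the supremum of $|T_j(z)[w_1,\dots,w_j]|$ over $j$, $z$, and unit vectors with a common support of size at most $2s$. The quantity to be bounded is $|\int f\,dT_j[w_1,\dots,w_j]|$. Integration by parts gives the displayed inequality.

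The law of $X-\mu(U)$ given $U$ is symmetric. Hence, for even $j$, the terms of $\E[\hX^{\otimes j}\mid U]$ that are linear in $\hmu-\mu$ vanish. The mean of $T_j$ therefore contributes at most $C\varepsilon_n^2\le Cn^{-1/2}$ to $\xi_I$.

For the centered part, we may restrict the $w_l$ to $1/8$-nets at the cost of a factor two. This leaves $e^{Ck}$ tuples. Fix one, and put
\[
W_i=1\{U_i\in I\}\prod_lw_l^\top\hX_i,\qquad
G=\sup_z\Big|\sum_i\big(W_i1\{U_i\le z\}-\E W_i1\{U_i\le z\}\big)\Big| .
\]
Symmetrize, order the $U_i$, and apply the inequalities of Doob and Khintchine to the random signs. For $q\ge2$ this gives $\|G\|_{L_q}^2\le Cq\|\sum_iW_i^2\|_{L_{q/2}}$. Rosenthal's inequality for nonnegative summands \citep[Chapter 15]{BLM} gives
\[
\Big\|\sum_iW_i^2\Big\|_{L_{q/2}}
\lesssim\sum_i\E W_i^2+q\big\|\max_iW_i^2\big\|_{L_{q/2}}
\lesssim N|I|+(q+\log n)^5,
\]
because each $w_l^\top\hX_i$ is uniformly sub-Gaussian given $U_i$. So for $k\le q\le k+2\log n$, the maximum of $G$ over the nets has $L_q$ norm at most $C\sqrt{qN|I|}$. Take $q=k$ for the second moment. Take $q=k+2\log n$ and use Markov's inequality for the tail. In the labeled case, include also the process built from $Y_i\hX_i$, which has no centering bias.
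\end{proof}

\subsection{Mixtures with identity covariance}
For $|a|\le1/4$, let $Q_a$ be the law of $(X,Y)$ with $X\mid Y\sim\mathcal N(Ya,\mathrm I_p-aa^\top)$, and let $\bar Q_a$ be the law of $X$. Relative to $Q_0$ and $\bar Q_0$, their densities are
\begin{equation}\label{dens}
q_a(x,y)=\frac1{\sqrt{1-|a|^2}}\exp\Big\{\frac{2y\,a^\top x-(a^\top x)^2-|a|^2}{2(1-|a|^2)}\Big\},\qquad
\bar q_a(x)=\frac{q_a(x,1)+q_a(x,-1)}2 .
\end{equation}

\begin{lemma}\label{lem:mix}
For $|a|,|a'|\le1/4$, the following hold with absolute constants.
\begin{enumerate}
\item[\rm(i)] $\chi^2(Q_a\|Q_{a'})\le C|a-a'|^2$ and $\chi^2(\bar Q_a\|\bar Q_{a'})\le C(|a|+|a'|)^6|a-a'|^2$.
\item[\rm(ii)] If $a$ and $a'$ make an angle $\vartheta\in[0,\pi]$, the excess risks of any rule under $Q_a$ and $Q_{a'}$ sum to at least $c\min(|a|,|a'|)\vartheta^2$.
\item[\rm(iii)] If $a=a_0+zw$ and $a'=a_0+zw'$, where $z\in\R$ and $w,w'$ are unit vectors orthogonal to $a_0$, then
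$\int\bar q_a\bar q_{a'}\bar q_{a_0}^{-1}\,d\bar Q_0\le1+C|a|^8|w^\top w'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii), we may work in a plane containing $a$ and $a'$.

(i) By \eqref{dens}, the derivatives of $q_a$ in $a$ up to order four are bounded by $Ce^{C|x|}$, and $q_{a'}\ge ce^{-|x|^2/4}$. This proves the first bound. The function $a\mapsto\bar q_a(x)$ is even, and its quadratic Taylor term at zero is
\[
\tfrac12|a|^2-\tfrac12\{(a^\top x)^2+|a|^2\}+\tfrac12(a^\top x)^2=0 .
\]
Hence $|\nabla_a\bar q_a|\le C|a|^3e^{C|x|}$, which proves the second bound.

(ii) The excess risk under $Q_a$ is the $\bar Q_0$-integral of $|q_a(x,1)-q_a(x,-1)|/2$ over the set where the rule differs from $\sign(a^\top x)$. On $|x|\le1$, the integrand is at least $c|a^\top x|$. The two Bayes rules disagree on a sector of opening $\vartheta$. Consider the middle half of this sector, restricted to $1/2\le|x|\le1$. It has measure at least $c\vartheta$, and both $|a^\top x|/|a|$ and $|a'^\top x|/|a'|$ are at least $c\vartheta$ on it. At each of its points, any rule differs from one of the two Bayes rules.

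(iii) Condition on $a_0^\top x$. Then $\bar q_a-\bar q_{a_0}$ is a function of the standard normal variable $w^\top x$. It has mean zero, because $a_0^\top X$ has the same law under $\bar Q_a$ and $\bar Q_{a_0}$. The difference $\bar q_{a'}-\bar q_{a_0}$ is the same function of $w'^\top x$. By the Hermite expansion, their covariance is at most $|w^\top w'|$ times their common variance. Dividing by $\bar q_{a_0}$ and integrating gives the bound $1+|w^\top w'|\chi^2(\bar Q_a\|\bar Q_{a_0})$. Now apply (i).
\end{proof}

A curve $a(\cdot)$ defines a model $P_a$, in which $U$ is uniform and $(X/\sqrt{\lambda_1},Y)\sim Q_{a(U)}$. In this model
\[
\beta^*=\frac{2a}{\sqrt{\lambda_1}\,(1-|a|^2)},\qquad \Delta\ge2|a| .
\]
Thus $P_a$ satisfies (C1)--(C4) if $a$ has at most $s$ nonzero entries and the following are below a small constant: $\sup|a|$, the order-$d$ H\"older norm of each entry of $a$, and that of $|a|^2$.

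We fix a smooth $\phi:\R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. Its copy rescaled to an interval $I$ is written $\phi_I$.

\section{Proofs of main results}
\subsection{Proof of Propositions \ref{prop:loss} and \ref{prop:risk}}
Given $Y$, the variable $v^\top(X-\mu)$ is normal with mean $Y\langle v,\theta^*\rangle_V$, and its second moment is $|v|_V^2$. Its fourth moment is therefore $3|v|_V^4-2\langle v,\theta^*\rangle_V^4$. We have $|\theta^*|_V^2=\alpha^*$ and $3-2\alpha^{*2}=3/g^{*4}$, so
\[
\mathcal L(v,t)=\frac3{g^{*4}}|v|_V^4-6t|v|_V^2+3t^2+t^4
+2\big(|v|_V^4|\theta^*|_V^4-\langle v,\theta^*\rangle_V^4\big).
\]
Complete the square in $|v|_V^2$ and then in $t^2$, using $3g^{*4}-3=2t^{*2}$. This gives the right side of \eqref{sos} minus $t^{*4}$. The three terms in \eqref{sos} are nonnegative, and they vanish together exactly at $(\pm v^*,t^*)$. This proves Proposition \ref{prop:loss}.

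For Proposition \ref{prop:risk}, the cases $w=0$ and $\Delta=0$ are immediate. Otherwise, let $\vartheta$ be the angle between $w$ and $\beta^*$ in $\langle\cdot,\cdot\rangle_\Sigma$, and put $z=w^\top(\hmu-\mu)/|w|_\Sigma$. The risk is
\[
\tfrac12\Phi\big(-\tfrac\Delta2\cos\vartheta+z\big)+\tfrac12\Phi\big(-\tfrac\Delta2\cos\vartheta-z\big)
\le\Phi\big(-\tfrac\Delta2\big)+C\Delta(1-\cos\vartheta)+Cz^2 .
\]
Finally, $1-\cos\vartheta\le2\min\{1,|w-\beta^*|_\Sigma^2/\Delta^2\}$ and $z^2\le s|\hmu-\mu|_\infty^2/\lambda_0$. \qed

\subsection{Proof of Theorem \ref{thm:pilot}}
The main step shows that a local fit has one correct sign on its whole window, even if $\beta^*$ vanishes there.

\begin{lemma}\label{lem:local}
In the setting of Lemma \ref{lem:noise}, suppose that $\eta=\sqrt s|I|^d\le1$. Then
\[
\min_{\sigma=\pm1}\|\hb_I-\sigma\beta^*\|_I\lesssim
\eta+\min\big\{\xi_I\|\beta^*\|_I^{-3},\ \xi_I^{1/4}\big\}.
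\]
\end{lemma}
\begin{proof}
Let $(\beta,\delta)$ solve \eqref{fit}, with its sign chosen so that $\|\beta-\beta^*\|\le\|\beta+\beta^*\|$. Put
\[
\rho=\|\beta-\beta^*\|,\qquad
\zeta=\|\gamma-\gamma^*\|,\qquad
A=\|\beta\|+\|\beta^*\|+\eta,\qquad
\Gamma=A^3(\rho+\eta)+A^2\zeta .
\]
Let $D(u)^2$ be the excess loss \eqref{sos} of this pair at $u$, and put $\bar D^2=|I|^{-1}\E[D(U)^2;U\in I]$.

On $\mathcal F$ we have $\gamma\asymp|\beta|^2$ and $|\delta|\lesssim|\beta|\lesssim1$. By Lemma \ref{lem:poly}(i), the functions $\beta,\delta$ and their approximating polynomials have Lipschitz norms $O(A)$. Multiplying the two approximations shows that $\gamma$ is $CA\eta$-polynomial. The same holds for $\gamma^*$.

\emph{Step 1: a pointwise bound.} We claim that
\begin{equation}\label{pointwise}
|\beta-\beta^*|\,|\beta+\beta^*|^3+|\gamma-\gamma^*|(\gamma+\gamma^*)\lesssim D .
\end{equation}
The map $\gamma\mapsto t$ vanishes at zero and has a positive derivative on the compact range of $\gamma$. So the last term of \eqref{sos} gives $|\gamma^2-\gamma^{*2}|\lesssim D$. Since $|v^*|_V^2=g^{*4}t^*$, the first and last terms together give $\big||v|_V^4-|v^*|_V^4\big|\lesssim D$. The middle term then gives, in the tensor norm induced by $V$,
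\[
|v^{\otimes4}-v^{*\otimes4}|_V^2
=\big(|v|_V^4-|v^*|_V^4\big)^2+2\big(|v|_V^4|v^*|_V^4-\langle v,v^*\rangle_V^4\big)\lesssim D^2 .
\]
The eigenvalues of $V$ are bounded above and below, and $\beta$ equals $v$ times a smooth positive function of $\gamma$. Hence
\[
|\beta^{\otimes4}-\beta^{*\otimes4}|\lesssim D+|\gamma-\gamma^*|\gamma^{*2}\lesssim D .
\]
Choose a unit vector $z$ at angle at most $\pi/4$ from each of the lines spanned by $\beta-\beta^*$ and $\beta+\beta^*$. Apply $|x^4-y^4|\ge|x-y||x+y|^3/2$ to $x=z^\top\beta$ and $y=z^\top\beta^*$. This proves \eqref{pointwise}.

\emph{Step 2: from products to factors.} Let $C_1$ be a large constant. Suppose that $\rho\ge C_1\eta$. Then $A\lesssim\|\beta+\beta^*\|$, and Lemma \ref{lem:poly}(ii) applies to both $\beta-\beta^*$ and $\beta+\beta^*$. Both are comparable to their suprema on a common set of measure at least $1/2$. By \eqref{pointwise} and (C2), $A^3\rho\lesssim\bar D$.

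Similarly, suppose that $\zeta\ge C_1A\eta$. Then $\|\gamma+\gamma^*\|\ge\zeta\ge C_1\eta^2$, so $A^2\lesssim\|\gamma+\gamma^*\|$. Lemma \ref{lem:poly}(ii) applies to $\gamma\pm\gamma^*$ and gives $A^2\zeta\lesssim\bar D$. In all cases, therefore,
\begin{equation}\label{curv}
\Gamma\lesssim\bar D+A^3\eta .
\end{equation}

\emph{Step 3: the stochastic error.} Lemma \ref{lem:poly}(i) gives $\|\beta-\beta^*\|_\Lip\lesssim\rho+\eta$ and $\|\gamma-\gamma^*\|_\Lip\lesssim\zeta+A\eta$. By the smoothness of \eqref{param},
\begin{gather*}
\|v\|_\Lip+\|v^*\|_\Lip\lesssim A,\qquad \|t\|_\Lip+\|t^*\|_\Lip\lesssim A^2,\\
\|v-v^*\|_\Lip\lesssim\rho+\eta+A\zeta,\qquad \|t-t^*\|_\Lip\lesssim\zeta+A\eta .
\end{gather*}
The difference $\ell(v,t;x)-\ell(v^*,t^*;x)$ telescopes into a bounded number of functions of the type in Lemma \ref{lem:noise}, each with one factor $v-v^*$ or $t-t^*$. Its empirical mean is nonpositive, because the true pair is feasible in \eqref{fit}. Consequently
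\[
\bar D^2\lesssim\xi_I\big(A^3\|v-v^*\|_\Lip+A^2\|t-t^*\|_\Lip\big)\lesssim\xi_I\Gamma .
\]
With \eqref{curv}, this yields $\Gamma\lesssim\xi_I+A^3\eta$, and so $\rho\lesssim\eta+\xi_I/A^3$. The lemma follows because $A\ge\max(\|\beta^*\|,\rho)$.
\end{proof}

With probability at least $1-2/n$, the event $\mathcal A$ holds and every window in Step 1 of the procedure has $\xi_I^2\lesssim(k+\log n)/(nb_n)=\tau_n^8$. By Lemma \ref{lem:local}, each fit is then within $C_0\tau_n$ of $\beta^*$ or of $-\beta^*$ on its window. This defines $C_0$, without using (C5).

Each overlap has length at least $b_n$. By (C5) and $|\beta^*|\ge\Delta/\sqrt{\lambda_1}$, it contains a point where $|\beta^*|\ge4C_0\tau_n$. On the overlap, two fits with the same orientation are within $2C_0\tau_n$ of each other. Two fits with opposite orientations are at supremum distance at least $6C_0\tau_n$. By induction, all signed fits have the orientation of the first. \qed

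\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:sep}}
Condition on the first two parts of the unlabeled sample, and assume the event used above. Its complement costs $2/n\lesssim\varepsilon_n^2$. By symmetry, we may assume $\|\tb-\beta^*\|_{[0,1]}\le C_0\tau_n$.

Every interval allowed in Step 2 has $\|\beta^*\|_I\ge2C_0\tau_n$ and $\|\tb\|_I\asymp\|\Delta\|_I$. Every interval in the definition of $\omega(u)$ is allowed. By Lemmas \ref{lem:noise} and \ref{lem:local}, the error $\rho$ up to sign on the selected interval thus satisfies $\E\rho^2\lesssim\omega(u)^2$.

If alignment with $\tb$ selects the wrong sign, then $2\|\beta^*\|_I-\rho-C_0\tau_n\le\rho+C_0\tau_n$. This forces $\|\beta^*\|_I\le2\rho$, so the error is still at most $5\rho$. Hence $\E|\hb(u)-\beta^*(u)|^2\lesssim\omega(u)^2$. Proposition \ref{prop:risk} now bounds the risk on $\{\widehat\sigma=1\}$ by the first two terms in the theorem.

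For the sign we follow \citet{CC}. A Gaussian integral gives
\[
\E\big[e^{-Y\tb^\top\hX/2}\mid U\big]
=\exp\Big\{\frac{|\tb-\beta^*|_\Sigma^2-\Delta^2}8\Big\}\cosh\frac{\tb^\top(\hmu-\mu)}2
\le e^{-\Delta^2/8+C\tau_n^2}.
\]
Markov's inequality yields $\Prob(\widehat\sigma\ne1)\le(Be^{C\tau_n^2})^m$. This proves the main bound. The last assertion of the theorem follows from $\min(\Delta,\omega^2/\Delta)\le\omega\lesssim\tau_n$.

If $B\le1-c$, then treating $m\le\tau_n^{-2}$ and $m>\tau_n^{-2}$ separately gives
\begin{equation}\label{labels}
(Be^{C\tau_n^2})^m\lesssim B^m+1/n .
\end{equation}
If $\Delta\ge\kappa$, then (C5) holds, and intervals with $|I|\asymp h_0$ give $\omega(u)\lesssim\varepsilon_n$. The corollary follows. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
Put $\omega_*=\sqrt s\,h^d$. By \eqref{range}, $\omega_*\le n^{-c}h^r$ and $\log(1/\omega_*)\asymp\log n$.

\emph{Upper bound.} Splitting the range of $\Delta$ at the points $2^j\omega_*$, $j\ge0$, and using \eqref{contact}, we get
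\begin{equation}\label{shell}
\int_0^1\min\{\Delta,\omega_*^2/\Delta\}\,du\lesssim\Psi_r(\omega_*).
\end{equation}
Since $h\ge h_0$ and $\log(np)\lesssim\Lambda\log n$, we also have $1/n\lesssim\varepsilon_n^2\lesssim\omega_*^2\log n\lesssim\Psi_r(\omega_*)$.

Suppose first that $h=h_r$. Condition \eqref{contact} implies $\|\Delta\|_I\ge\kappa|I|^r$ for every $I$. By \eqref{range}, (C5) holds, and intervals with $|I|\asymp h$ qualify in the definition of $\omega(u)$. Therefore
\[
\omega(u)\lesssim\sqrt s\,h^d+h^{-3r}\sqrt{k/(nh)}\asymp\omega_* .
\]
The bound follows from Theorem \ref{thm:upper}, \eqref{labels} and \eqref{shell}.

Suppose next that $h<h_r$. Then $m\ge n^{1/4}$ and $mh\ge n^{1/6}$. Partition $[0,1]$ into intervals with $|I|\asymp h$. On each, minimize $\sum_{U_i\in I}(Y_i-\theta(U_i)^\top\hX_i)^2$ over $(\beta,\delta)\in\mathcal F$, with $\theta$ as in \eqref{param}.

Every such $\theta$ is $C\omega_*$-polynomial on $I$. To see this, use the variable $s^{1/(2d)}u$. In this variable, $\beta$ and $\delta$ are bounded and have bounded order-$d$ H\"older seminorms in the Euclidean norm. Interpolation bounds their intermediate derivatives. So $\theta$ has bounded H\"older norm as well, and Taylor's theorem applies.

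The excess squared loss at $u$ is $|\theta-\theta^*|_V^2$. For the minimizer, Lemmas \ref{lem:noise} and \ref{lem:poly}(i) give
\[
\|\theta-\theta^*\|_{L_2}^2\lesssim\xi_I\|\theta-\theta^*\|_\Lip
\lesssim\xi_I\big(\|\theta-\theta^*\|_{L_2}+\omega_*\big).
\]
Hence $\E\|\theta-\theta^*\|_I^2\lesssim k/(mh)+\omega_*^2\asymp\omega_*^2$. Apply Proposition \ref{prop:risk} to $w=(4+\Delta^2)\theta/2$, which defines the same rule as $\theta$, and then use \eqref{shell}.

\emph{Lower bound, first term.} By the Varshamov--Gilbert bound and its sparse version, there is a set $\mathcal Z\ni0$ of $(s-1)$-sparse vectors in $\{0\}\times\{0,\pm1\}^{p-1}$ with pairwise distances at least $c\sqrt s$ and $\log(|\mathcal Z|-1)\ge ck$. Let $e_1$ be the first coordinate vector. For $z\in\mathcal Z$, put
\[
a_z(u)=c_1(u-\tfrac12)^re_1+c_2h^d\phi\big((u-\tfrac12)/h\big)z,\qquad 0<c_2\le c_1 .
\]
Since $sh^d\le1$, the entries of $a_z$ and the function $|a_z|^2$ have H\"older norms $O(c_1)$. So $P_{a_z}\in\mathcal P_r$ when $c_1$ is small and $\kappa\le2^{1-r}c_1$.

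On the support of the perturbation, $|a_z|\lesssim h^r$. By Lemma \ref{lem:mix}(i), the Kullback--Leibler divergence of the whole sample under $a_z$ from that under $a_0$ is at most
\[
Cc_2^2\,sh^{2d+1}(m+nh^{6r})\le2Cc_2^2k .
\]
For small $c_2$, this is below $\frac1{10}\log(|\mathcal Z|-1)$. Every test of $z$ then errs with probability at least $c$ under some $z$ \citep[proof of Theorem 2.5]{Ts}.

Let $z\ne z'$ and $x=|u-1/2|\in[\omega_*^{1/r},h/4]$. Then $|a_z(u)|\asymp|a_{z'}(u)|\asymp x^r$, and the angle between these vectors is at least $c\omega_*/x^r$. By Lemma \ref{lem:mix}(ii), the excess risks of any rule under the two models sum to at least
\[
c\int_{\omega_*^{1/r}}^{h/4}\omega_*^2x^{-r}\,dx\gtrsim\Psi_r(\omega_*).
\]
So a rule has excess risk below a small multiple of $\Psi_r(\omega_*)$ under at most one $z$. The testing bound now gives the first term.

\emph{Lower bound, second term.} Take $P\in\mathcal P_r$, and let $P_-\in\mathcal P_r$ be the model with the classes exchanged. The two unlabeled laws coincide. The two excess risks of any rule sum to $1-2\E\Phi(-\Delta/2)\ge c$.

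Let $\widetilde P=\sqrt{dP\,dP_-}/B$, which is a probability law. The log-likelihood ratio of the labeled sample is $Z=\sum_iY_i\beta^*(U_i)^\top(X_i-\mu(U_i))$. Under $\widetilde P$, it is centered with variance at most $Cm$. By Jensen's inequality,
\[
\int\min(dP^{\otimes m},dP_-^{\otimes m})=B^m\,\widetilde\E e^{-|Z|/2}\ge B^me^{-C\sqrt m}.
\]
Taking the supremum over $P$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}
Put $b=c_2b_n$ and $\tau=c_1\sqrt s\,b^d$, where first $c_1$ and then $c_2$ are chosen small. Then $\tau\asymp\tau_n$ and $nb\tau^8\le c_2(k+\log n)$.

\emph{Part (a).} Let $s'=\lfloor s/2\rfloor$. Let $w_0$ be the normalized indicator of the first $s'$ coordinates. Let $w_S$ be that of a uniformly random set $S$ of $s'$ other coordinates. Put
\[
\varrho=\tau+c_1(\phi_{[0,1/3]}+\phi_{[2/3,1]}),\qquad
\vartheta(u)=\tfrac\pi2\phi\big((u-\tfrac12)/b\big),\qquad
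a_S^\pm=\varrho\,(\sigma^\pm\cos\vartheta\;w_0+\sin\vartheta\;w_S),
\]
where $\sigma^\pm(u)=1$ for $u\le1/2$ and $\sigma^\pm(u)=\pm1$ for $u>1/2$. These curves are smooth, because $\cos\vartheta$ vanishes near $1/2$. Their entries have H\"older norms $O(c_1)$, and $|a_S^\pm|=\varrho$. So the models lie in $\mathcal P(c)$.

The two families agree on $[0,1/3]$ and are opposite on $[2/3,1]$. Their directions are therefore at $L_2$ distance at least $c$, even after a global change of sign. It suffices to show that the two mixtures over $S$ are asymptotically indistinguishable.

Compare each mixture with the unlabeled law of the curve $\varrho\,\sigma^\pm\cos\vartheta\,w_0$. This law is the same for both signs, since $\bar Q_a=\bar Q_{-a}$. Let $S'$ be an independent copy of $S$. By Lemma \ref{lem:mix}(iii) and $k+\log n\lesssim s\log p$,
\[
1+\chi^2\le\E\exp\Big\{Cnb\tau^8\frac{|S\cap S'|}{s'}\Big\}
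\le\E\,p^{|S\cap S'|/2}
\le\Big(1+\frac{s'\sqrt p}{p-s'}\Big)^{s'}\longrightarrow1 .
\]
The last inequality is Hoeffding's comparison of sampling with and without replacement. Le Cam's two-point bound proves (a).

\emph{Part (b).} Let $J=\lceil m^{1/(2d+1)}\rceil+1$, and divide $[0,1/2]$ into $J$ blocks of length $H=1/(2J)$. Place $T=\lfloor H/(2b)\rfloor$ disjoint slots of length $b$ in the left half of each block, and call its right half $I_j$. The assumption on $m$ gives $T\ge n^{c'}$, where $c'>0$ depends only on $d$ and $\varsigma$. Put
\[
a=\varrho\,(\cos\vartheta,\sin\vartheta,0,\dots,0)^\top,\qquad
\varrho=\tau+c_1H^d\sum_j\phi_{I_j}+c_1\phi_{[1/2,1]} .
\]
The angle starts at zero and is random. Draw independent uniform signs $\sigma_1,\dots,\sigma_J$, and set $\sigma_0=1$. If $\sigma_j\ne\sigma_{j-1}$, then $\vartheta$ increases by $\pi$ in one uniformly chosen slot of block $j$, along a rescaled copy of a fixed smooth step. Elsewhere $\vartheta$ is constant. Thus $a=\sigma_j\varrho\,e_1$ on $I_j$. All these curves have H\"older norms $O(c_1)$, and the models lie in $\mathcal P(c)$.

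Fix $j<J$. Condition on the signs other than $\sigma_j$, and on the slots chosen outside blocks $j$ and $j+1$. The curve is then fixed outside these two blocks. We show that the data laws for $\sigma_j=1$ and $\sigma_j=-1$ are within $1/2$ in total variation.

For the labeled sample, use as a reference the curve that is set to zero on the two blocks. By Lemma \ref{lem:mix}(i), the divergence from this reference is at most $Cc_1^2mH^{2d+1}\le Cc_1^2$, whatever $\sigma_j$ and the two slots are. For small $c_1$, replacing the labeled law by the reference therefore changes each joint law by at most $1/8$.

For the unlabeled sample, condition on the $U_i$. The blocks are then independent, and the law within a block depends only on whether and where a turn occurs. Relative to no turn, a random turn has a likelihood ratio that averages $T$ independent variables of mean one. By Lemma \ref{lem:mix}(i), the $l$th has second moment at most $(1+C\tau^8)^{N_l}$, where $N_l$ counts the observations in slot $l$. Averaging over the $U_i$ gives
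\[
\E\chi^2\le T^{-1}\exp(Cnb\tau^8)\le n^{Cc_2-c'}\longrightarrow0
\]
for small $c_2$. Applying this to both blocks proves the claim on total variation.

By Lemma \ref{lem:mix}(ii) with $\vartheta=\pi$, the contributions of $I_j$ to the excess risks under $\sigma_j=\pm1$ sum to at least $cH^{d+1}$, for any rule. Summing the resulting two-point bounds over $j<J$ shows that the Bayes risk is at least $c(J-1)H^{d+1}\gtrsim m^{-d/(2d+1)}$. \qed

\end{document}
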